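# Choosing the Time Partition of a Recursive Deep Operator Network: The Optimal Order Is 2q − 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive Deep Operator Network (DeepONet) takes the step size as an input, so one trained network can be run on any time partition. We ask which partition should be used. Least-squares training makes the truncation residual orthogonal to the trunk, and we show that irregular partitions turn this orthogonality into cancellation between steps. For any trunk with one-step accuracy $\epsilon$, we construct a partition on which the trunk contributes $O(\epsilon+M\epsilon^2)$ to the error after $M$ steps, in place of the known $O(M\epsilon)$. We then consider regular trunks with $q$ functions, trained on steps in $[0,H]$. These include the global minimizers of the loss under a nondegeneracy condition. One periodic pattern of positive steps, depending only on $q$, reduces their contribution to $O(H^{2q-1})$ for every smooth system. No partition achieves a higher order, even for $\dot x=ux$, and uniform partitions achieve at most order $q$. The error of the Branch Net enters the upper bounds as a separate term.

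## 1. Introduction

Learned surrogates of control systems usually reach long horizons by iterating a short-time predictor. Their usefulness therefore depends on how the one-step errors add up.

Lin, Moya and Zhang (2022) built such a predictor from the DeepONet of Lu et al. (2021). Its Branch Net reads the state and the local input, and its Trunk Net reads the step size. They train it by least squares with uniformly sampled steps. Their scheme accepts irregular partitions, although their experiments use uniform ones. Once the network is trained, the partition can still be chosen freely. How much accuracy can this choice provide?

Two lines of work are relevant. The first estimates the error of learned models. Qin et al. (2021) and Lin et al. (2022) add the norms of the one-step errors, so their bounds grow at least linearly with the number of steps. Wu et al. (2026) use similar accounting to select a single step size. Lanthaler et al. (2022) and Heinlein and Taraz (2026) separate the trunk error of one DeepONet evaluation from its branch error.

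The second line arranges for the local errors of classical integrators to cancel. Error inhibiting block schemes gain one order (Ditkowski and Gottlieb, 2017), or two with post-processing (Ditkowski et al., 2019). Orendt et al. (2009) and George et al. (2021) gain order by changing only the time grid, but they use complex steps. Positive steps do not help a Runge–Kutta method in this way, because its leading error factor $h^{p+1}$ has one sign.

A least-squares residual does change sign with the step size. We borrow from Galerkin superconvergence (Delfour et al., 1981) the observation that an orthogonal residual has a very small integral against any smooth weight. A DeepONet step samples its residual at only one point, however, so the partition itself has to carry out the integration.

We pursue two goals.

1. *Cancellation:* find partitions that cancel the trunk error without knowledge of the system.
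2. *Optimality:* determine the best order that any partition can give.

Our contributions are as follows.

1. For an arbitrary trunk, we replace the cumulative term $M\epsilon$ by $\epsilon+M\epsilon^2$ (Theorem 2.3).
2. For regular trunks with $q$ functions, we construct a universal periodic partition of order $2q-1$ (Theorem 3.5). The earlier estimates give order $q-1$.
3. We prove that $2q-1$ is optimal among all partitions and that uniform partitions have order at most $q$ (Theorem 3.7). For $\dot x=ux$, this determines the exact order of the global minimizer of the loss (Corollary 3.8).

Section 2 formulates the problem and treats arbitrary trunks. Section 3 determines the optimal order. Section 4 gives explicit partitions, Section 5 discusses the scope of the results, and Section 6 concludes.

## 2. Problem Formulation

We study the system
$$\dot x(t)=f(x(t),u(t)),\qquad x(0)=x_0\in\mathbb R^d,\qquad t\in[0,T].$$

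*Assumptions.* The scalar input $u$ is smooth on $[0,\infty)$. The field $f$ is smooth, and $\partial_xf$ is bounded on $\mathbb R^d\times J$ for every bounded interval $J$. A partition $0=t_0<\dots<t_M$ has steps $h_n=t_{n+1}-t_n\le H\le1$. The constants $C,c>0$, and those in $O(\cdot)$, may depend on $f,u,x_0,T$ and the sensors below. They never depend on $H$.

*Local Inputs.* Fix relative sensor locations $0\le\zeta_1<\dots<\zeta_{n_s}\le1$. Let $v_{t,h}$ be the polynomial of degree less than $n_s$ that interpolates $s\mapsto u(t+s)$ at the points $\zeta_jh$. We identify polynomials with their coefficient vectors. By Newton's formula, $v_{t,h}$ is smooth in $(t,h)$, including at $h=0$. We write $v_n=v_{t_n,h_n}$.

Let $\mathcal U$ be a compact convex set containing $v_{t,h}$ for all $t\le T$ and $h\le1$. Let $\mathcal X$ be a closed ball containing the unit neighborhood of the true trajectory.

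*Local Solution Operator.* We denote by $\Phi(x,v,h)$ the solution at time $h$ with initial state $x$ and polynomial input $v$.

Let $m$ be the order of the interpolatory quadrature at the sensors. Thus $n_s\le m\le2n_s$, and $\pi(s)=\prod_j(s-\zeta_j)$ is orthogonal on $[0,1]$ to the polynomials of degree less than $m-n_s$. Gauss sensors give $m=2n_s$. The following estimate is classical.

**Lemma 2.1.** If $z$ solves $\dot z=f(z,u)$ and $z(t)\in\mathcal X$, then
$$\Phi(z(t),v_{t,h},h)=z(t+h)+O(h^{m+1}).$$

*Proof.* The difference $u(t+s)-v_{t,h}(s)$ is $h^{n_s}\pi(s/h)$ times a smooth divided difference. Linearize about $z$ and apply variation of constants. The error becomes
$$h^{n_s}\int_0^h\pi(s/h)g(s)\,ds+O(h^{2n_s+1}),$$
where $g$ has bounded derivatives. Taylor expansion of $g$ and the orthogonality of $\pi$ give the claim. ∎

### 2.1. The Trained Solution Operator

As in Lin et al. (2022), the $i$th output of the DeepONet is
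$$\mathcal F^{(i)}(x,v)(h)=\sum_{k=1}^q\beta_{ik}(x,v)\,\tau_{ik}(h).$$
The training data draw $(x,v)$ from a compactly supported law $\mu$ and, independently, draw $h$ uniformly from $[0,H]$. The population loss is
$$\mathcal L=\int\frac1H\int_0^H\|\mathcal F(x,v)(h)-\Phi(x,v,h)\|^2\,dh\,d\mu(x,v).\tag{1}$$

*Trunk and Branch Errors.* Let $V_i\subset C[0,H]$ be the span of the functions $\tau_{ik}$. Let $P_i$ be the orthogonal projection onto $V_i$ for the inner product $\langle g_1,g_2\rangle=H^{-1}\int_0^Hg_1g_2$.

For fixed trunks, (1) is minimized by the *least-squares branch*, which gives $\mathcal F^{(i)}(x,v)=P_i\Phi^{(i)}(x,v,\cdot)$. Accordingly, we define the *trunk residual* and the *branch error* by
$$\rho^{(i)}(x,v,\cdot)=(P_i-I)\Phi^{(i)}(x,v,\cdot),\qquad \delta=\sup_{\mathcal X\times\mathcal U\times[0,H]}\|\mathcal F-\Phi-\rho\|.$$

*Recursive Prediction.* We use the recursion of Lin et al. (2022) without modification:
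$$\check x_0=x_0,\qquad\check x_{n+1}=\mathcal F(\check x_n,v_n)(h_n).\tag{2}$$

### 2.2. Prediction on a Quadrature Partition

Write $\|g\|_{C^r}=\max_{j\le r}\|g^{(j)}\|_\infty$, with norms taken on $[0,H]$. Fix $r\ge1$, and let $\epsilon$ satisfy
$$\|(P_i-I)g\|_\infty\le\epsilon\|g\|_{C^r}\qquad\text{for all }i\text{ and all }g\in C^r.\tag{3}$$
Adding the norms of the one-step errors bounds the error of (2) by $C(M\epsilon+M\delta+H^m)$. The following partition improves the first term and uses only the trunk.

> **Algorithm 1: Quadrature Partition**
>
> 1. Form $\rho_{ij}=(P_i-I)h^j$ for $1\le i\le d$ and $0\le j\le r$.
> 2. Choose $K\le d(r+1)+2$ nodes in $(0,H]$, with positive weights $w_k$ summing to one, that reproduce the means of $h$ and of every $\rho_{ij}$.
> 3. Let $N_k(n)$ count the uses of node $k$ among $h_0,\dots,h_{n-1}$. Take as $h_n$ a node that maximizes $(n+1)w_k-N_k(n)$.

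Step 2 is possible by Carathéodory's theorem, since the mean of a bounded random vector lies in the convex hull of its range. Step 3 is a greedy rule for the chairman assignment problem (Tijdeman, 1980).

### 2.3. Error Bound for the Quadrature Partition

In this subsection, constants may also depend on $r$. They do not depend on $q$ or on the trunk.

**Lemma 2.2.** Let $g$ be the function $h$ or one of the $\rho_{ij}$. For every $n$,
$$\Big|\sum_{l<n}\big(g(h_l)-\langle g,1\rangle\big)\Big|\le2K\|g\|_\infty.$$
Moreover, $\|\rho_{ij}\|_\infty\le C\epsilon$ and $|\langle\rho_{ij},1\rangle|\le C\epsilon^2$.

*Proof.* The deficits $D_k(n)=nw_k-N_k(n)$ sum to zero, so the largest of the numbers $D_k(n)+w_k$ is positive. The algorithm subtracts one from that number only. By induction, $D_k(n)>-1$ for all $k$, and hence $\sum_k|D_k(n)|\le2K$. This proves the first bound.

The second bound follows from (3). Finally, $\rho_{ij}$ is orthogonal to $P_i1=1+\rho_{i0}$, so $\langle\rho_{ij},1\rangle=-\langle\rho_{ij},\rho_{i0}\rangle$. ∎

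**Theorem 2.3.** Use Algorithm 1 with $t_M\le T$. Then
$$\max_{n\le M}\|\check x_n-x(t_n)\|\le C\big(\epsilon+M\epsilon^2+M\delta+H^m\big)$$
whenever the right-hand side is at most one.

*Proof.* We use induction on $n$, so we may assume that $\check x_l\in\mathcal X$ for $l<n$. We may also assume $\epsilon\le1$. Lemma 2.2 with $g=h$ gives $MH\le2T+4K$.

Expand $\Phi^{(i)}=\sum_{j\le r}a_{ij}(x,v)h^j+R_i$, where $\|R_i\|_{C^r}\le CH$. By (3),
$$\rho^{(i)}(x,v,h)=\sum_{j\le r}a_{ij}(x,v)\rho_{ij}(h)+O(\epsilon H).$$
We have $\|v_{l+1}-v_l\|\le CH$ and $\|\check x_{l+1}-\check x_l\|\le C(H+\epsilon+\delta)$. The bounded sequence $a_{ij}(\check x_l,v_l)$, $l<n$, therefore has total variation at most $C(1+M\epsilon+M\delta)$.

Split $\rho_{ij}$ into its mean and its centered part, and apply summation by parts to the latter. Lemma 2.2 yields
$$\max_{k\le n}\Big\|\sum_{l<k}\rho(\check x_l,v_l,h_l)\Big\|\le CM\epsilon^2+C\epsilon(1+M\epsilon+M\delta).$$
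The map $x\mapsto\Phi(x,v,h)-x$ is $CH$-Lipschitz. Summing (2) and using Lemma 2.1, we obtain for $k\le n$
$$\|\check x_k-x(t_k)\|\le CH\sum_{l<k}\|\check x_l-x(t_l)\|+C(\epsilon+M\epsilon^2+M\delta+H^m).$$
The discrete Gronwall inequality completes the induction. ∎

Thus, as long as $M\le1/\epsilon$, the trunk contributes to the whole prediction only a constant times its one-step accuracy.

## 3. Balanced-Partition DeepONet Prediction Scheme

We now fix $q\ge2$ and let $H\to0$. The trunks considered here satisfy (3) with $r=q$ and $\epsilon=O(H^q)$. We remove the term $\epsilon$ from Theorem 2.3 at regularly spaced times and at the final time. We then show that a term of size $MH^{2q}$ is unavoidable.

Let $L_j$ be the orthonormal Legendre polynomials on $[0,1]$, with leading coefficients $k_j>0$. We use the scaled step $\theta=h/H$. Let $\Pi$ be the orthogonal projection onto the polynomials of degree less than $q$.

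### 3.1. Regular Trunks

We call a trunk space *$B$-regular* if it has a basis $\tau_0,\dots,\tau_{q-1}$ such that
$$\tau_k(h)=h^k+O(h^q)\ \text{ as }h\to0,\qquad\|\tau_k\|_{C^{2q}}\le B.$$
The space may vary with $H$ and with the state component. From now on, constants may depend on $q$ and $B$.

Any fixed smooth Trunk Net with nonzero Wronskian at $h=0$ is regular. Optimally trained trunks are regular as well.

**Lemma 3.1.** Fix $\mu$. Suppose that, for each $i$, the functions $a_{ij}=\partial_h^j\Phi^{(i)}(\cdot,\cdot,0)/j!$, $0\le j<q$, are linearly independent in $L^2(\mu)$. Then there is a $B$ with the following property for all small $H$. Every minimizer of (1) over square-integrable $\beta_{ik}$ and $\tau_{ik}$ has, up to null sets, $B$-regular trunks and the least-squares branch.

*Proof.* The loss separates over components, so we fix $i$ and omit it. Minimizers exist by the singular value decomposition. Let $Q$ be the orthogonal projection of $L^2(\mu)$ onto the span $U$ of a minimizer's branch functions.

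The Taylor polynomial $\sum_{j<q}a_jh^j$ is a competitor, so the minimal loss is $O(H^{2q})$. Since $(I-Q)\mathcal F=0$, this gives
$$\int_0^1\Big\|\sum_{j<q}H^j\theta^j(I-Q)a_j\Big\|_{L^2(\mu)}^2d\theta\le CH^{2q}.$$
The monomials are independent, so $\|(I-Q)a_j\|\le CH^{q-j}\le CH$. Hence the matrix $(Qa_j,a_k)_\mu$ converges to an invertible Gram matrix. There are therefore $\psi_k\in U$ with $\|\psi_k\|\le C$ and $(\psi_k,a_j)_\mu=\mathbf 1_{j=k}$ for $j,k<q$.

Define $\tau_k(h)=(\psi_k,\Phi(\cdot,\cdot,h))_\mu$. These functions have bounded $C^{2q}$ norms and equal $h^k+O(h^q)$. Stationarity of (1) with respect to the trunk gives $\tau_k(h)=(\psi_k,\mathcal F(\cdot,\cdot)(h))_\mu$ almost everywhere. Thus they lie in the trunk space, and they form a basis of it. Stationarity with respect to the branch gives $\mathcal F=P\Phi$. ∎

The next lemma shows that a residual concentrates on $L_q$, and that its Legendre coefficients decay on both sides of the index $q$.

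**Lemma 3.2.** Let $P$ project onto a $B$-regular space, and let $H$ be small.

(a) $\|(P-\Pi)g\|_\infty\le CH\|g\|_\infty$.

(b) $\|(P-I)g\|_\infty\le CH^q\|g\|_{C^q}$.

(c) If $\|g\|_{C^{2q}}\le1$, then uniformly in $\theta\in[0,1]$,
$$((P-I)g)(H\theta)=\sum_{j=1}^{2q-1}\gamma_jL_j(\theta)+O(H^{2q}),\qquad|\gamma_j|\le CH^{q+|j-q|}.$$

*Proof.* The scaled basis satisfies
$$H^{-k}\tau_k(H\theta)=\theta^k+O(H^{q-k}).\tag{4}$$
Its Gram matrix is the Hilbert matrix plus $O(H)$, which gives (a).

The trunk function $g_V=\sum_{k<q}g^{(k)}(0)\tau_k/k!$ satisfies $\|g-g_V\|_\infty\le CH^q\|g\|_{C^q}$. Since $(P-I)g=(P-I)(g-g_V)$, we obtain (b).

For (c), put $\rho=(P-I)g$. The coefficients of $P(g-g_V)$ in the scaled basis are $O(H^q)$, so its coefficients in the basis $\tau_k$ are bounded. Hence $\|\rho\|_{C^{2q}}\le C$. By Taylor's theorem, the Legendre coefficients of $\rho(H\theta)$ satisfy $\gamma_j=O(H^j)$ for $j<2q$, and the remainder after $L_{2q-1}$ is $O(H^{2q})$.

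For $k<q$, orthogonality to the trunk, together with (b) and (4), gives
$$\langle\rho,\theta^k\rangle=\langle\rho,\theta^k-H^{-k}\tau_k\rangle=O(H^{2q-k}).$$
Therefore $\gamma_j=O(H^{2q-j})$ for $0\le j<q$. ∎

### 3.2. Balanced Patterns

A *pattern* is a list $\theta_0,\dots,\theta_{N-1}\in(0,1)$. Its partial sums are $s_n=\sum_{l<n}\theta_l$, and its *duration* is $s_N$. We call it *balanced* if
$$\sum_{n<N}s_n^{\,i}\,L_j(\theta_n)=0\qquad\text{whenever }i\ge0\text{ and }i+|j-q|<q.\tag{5}$$
These conditions depend on the order of the steps, because the steps determine the times $s_n$.

> **Algorithm 2: Balanced Partition**
>
> Choose a balanced pattern and run (2) with $h_n=H\theta_{n\bmod N}$.

We obtain balanced patterns from a topological argument, modeled on the one that Bondarenko et al. (2013) used for spherical designs.

**Lemma 3.3.**

(a) There is a balanced pattern with $N\le Cq^{24}$, where $C$ is absolute.

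(b) For every $D>0$, there are an integer $N'$ and an interval of length $D$ with the following property. Each number in the interval is the duration of a pattern with $N'$ entries that satisfies all conditions in (5) with $j\ge2$.

*Proof.* The constants in this proof are absolute. Put $A=4q^2$, and let $\mathcal W\subset L^2([0,1]^2)$ be spanned by
$$L_i(\sigma)L_j(\theta),\qquad0\le i<2q,\quad1\le j<2q.$$
Consider $\phi\in\mathcal W$ with $\|\phi\|\le\nu$. The bound $L_j^2\le2j+1$ and Markov's inequality for polynomials give
$$|\phi|\le A\nu,\qquad|\partial_\sigma\phi|,\ |\partial_\theta\phi|\le2A^2\nu.$$
We take $A\nu\le1/4$ and an integer $K\ge8$.

*A pattern for each $\phi$.* For $0\le b<K$, the function $p_b=1+\phi(b/K,\cdot)$ is a positive probability density. Let block $b$ list its quantiles at the levels $(k+\frac12)/K$, $0\le k<K$. Concatenating the blocks gives a pattern with $N=K^2$ entries that depends continuously on $\phi$.

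Dividing $[0,1]$ into $K$ cells of equal mass shows that
$$\Big|\frac1K\sum_{n\in\text{block }b}g(\theta_n)-\int_0^1gp_b\Big|\le\frac{\operatorname{Lip}(g)}K.\tag{6}$$
In particular, the mean of each block differs from $1/2$ by at most $A\nu/2+1/K\le1/4$. For $n$ in block $b$, the normalized times $\sigma_n=s_n/s_N$ thus satisfy
$$|\sigma_n-\sigma_{bK}|\le4/K,\qquad|\sigma_{bK}-b/K|\le C(A\nu+1/K).\tag{7}$$

*Solving the moment equations.* Define $Z(\phi)\in\mathcal W$ by
$$(Z(\phi),\psi)=\frac1N\sum_{n<N}\psi(\sigma_n,\theta_n)\qquad\text{for all }\psi\in\mathcal W.$$
Let $\|\phi\|=\nu$. By (6), (7) and the identity $\int_0^1\phi(\sigma,\theta)\,d\theta=0$,
$$\begin{aligned}(Z(\phi),\phi)&=\frac1K\sum_b\int_0^1\phi(\sigma_{bK},\theta)\,\phi(b/K,\theta)\,d\theta+O(A^2\nu/K)\\&=\nu^2+O\big(A^2\nu/K+A^3\nu^2(A\nu+1/K)\big).\end{aligned}$$
In the second line we replaced $\sigma_{bK}$ by $b/K$ and the Riemann sum by its integral.

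Choose $\nu=c_0A^{-4}$ with $c_0$ small, and then any $K\ge C_0A^6$ with $C_0$ large. Then $(Z(\phi),\phi)\ge\nu^2/2$ on the sphere $\|\phi\|=\nu$. If $\|w\|<\nu/2$, the continuous field $Z-w$ points outward on this sphere. By Brouwer's theorem, it vanishes somewhere in the ball.

Taking $w=0$ and $K=\lceil C_0A^6\rceil$ proves (a). For (b), take $w=\omega L_1(\theta)$ with $|\omega|<\nu/2$. The conditions with $j\ge2$ hold, and $\sqrt3\,(2s_N/N-1)=\omega$. The resulting durations fill an interval of length $N\nu/(2\sqrt3)$, which exceeds $D$ when $K$ is large. ∎

### 3.3. Error Bound for the Balanced Partition

We first estimate one pass through a pattern. Constants may now depend on the number of entries. Put $\kappa=H^{m+1}+\delta$.

**Lemma 3.4.** Let the trunks be $B$-regular, and let $H$ and $\delta$ be small. Run (2) through one pattern, at times $t_n=t_*+Hs_n\le T$, from a state $\check x_0$ within distance $1/2$ of $x(t_*)$. Let $z$ be the exact solution with $z(t_*)=\check x_0$, and put $\Delta_n=\check x_n-z(t_n)$.

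Then $\Delta_n=O(H^q+\kappa)$ for $n\le N$. If the pattern is balanced, then
$$\Delta_N=O(H^{2q}+\kappa).$$
If only the conditions with $j\ge2$ hold, then $\Delta_N=O(H^{2q-1}+\kappa)$.

*Proof.* The projections commute with differentiation in $(x,v)$. By Lemma 3.2(b), both $\rho$ and $\partial_x\rho$ are therefore $O(H^q)$. Lemma 2.1 and induction give $\Delta_n=O(H^q+\kappa)$, and the states remain in $\mathcal X$.

Let $Y$ be the fundamental matrix of the linearization along $z$, with $Y(t_*)=I$. Linearizing one step gives
$$\Delta_{n+1}=Y(t_{n+1})Y(t_n)^{-1}\Delta_n+\rho(z(t_n),v_n,h_n)+O(H^{2q}+\kappa).$$
Consequently,
$$Y(t_N)^{-1}\Delta_N=\sum_{n<N}G(Hs_n,H\theta_n;H\theta_n)+O(H^{2q}+\kappa),\tag{8}$$
where
$$G(a,b;h)=Y(t_*+a+b)^{-1}\rho\big(z(t_*+a),v_{t_*+a,b},h\big).$$

We have kept $b$ and $h$ as separate variables. Consider a derivative of $G$ in $(a,b)$ of order at most $q$. As a function of $h$, each of its components has the form $\sum_k(P_k-I)g_k$ with $\|g_k\|_{C^{2q}}\le C$.

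Expand $G$ in $(a,b)$ about the origin to degree $q-1$. For $a,b=O(H)$, the remainder is $O(H^q\cdot H^q)$ by Lemma 3.2(b). Applying Lemma 3.2(c) to the Taylor coefficients gives
$$G(Hs,H\theta;H\theta)=\sum_{i+l<q}\ \sum_{j=1}^{2q-1}\gamma_{ilj}\,s^i\theta^lL_j(\theta)+O(H^{2q}),$$
with
$$\gamma_{ilj}=O\big(H^{q+i+l+|j-q|}\big).$$

Terms with $i+l+|j-q|\ge q$ are $O(H^{2q})$. Consider any other term. By the three-term recurrence, $\theta^lL_j$ is a combination of polynomials $L_{j'}$ with $|j'-j|\le l$. Each such index satisfies $i+|j'-q|<q$, so (5) shows that the term sums to zero in (8).

For the last assertion, discard the terms of size $O(H^{2q-1})$. The remaining indices satisfy $i+|j'-q|<q-1$, which forces $j'\ge2$. ∎

**Theorem 3.5.** Let the trunks be $B$-regular, and let $H$ and $\delta/H$ be small. At the end of each period in $[0,T]$, Algorithm 2 satisfies
$$\|\check x_n-x(t_n)\|\le C\big(H^{2q-1}+H^m+\delta/H\big).\tag{9}$$
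At the other grid points, the bound holds with an additional term $CH^q$. Moreover, there is a partition of $[0,T]$ with $O(1/H)$ steps, depending only on $q,H,T$, for which (9) holds at $t_M=T$.

*Proof.* There are $O(1/H)$ periods, and the exact flow over one period is $(1+CH)$-Lipschitz. Propagating and summing the errors of Lemma 3.4 gives (9). Its right-hand side is below $1/2$, so by induction the lemma applies to every period. The estimate on $\Delta_n$ covers the other grid points.

To end at $T$, apply Lemma 3.3(b) with $D>s_N$. For small $H$, the number $T/H$ is a nonnegative multiple of $s_N$ plus a duration supplied by that lemma. Use the corresponding pattern once, at the end. It contributes $O(H^{2q-1}+\kappa)$. ∎

*Remark.* With $q$ Gauss sensors and the least-squares branch, the bound (9) is $CH^{2q-1}$. For autonomous systems or constant inputs, the term $H^m$ is absent and one sensor suffices.

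### 3.4. Lower Bound for Arbitrary Partitions

A partition has at least $T/H$ steps to tune, so a non-periodic choice might conceivably cancel further terms. We rule this out for the scalar system
$$\dot x=ux,\qquad x(0)=1.\tag{10}$$
We use a $B$-regular trunk, the least-squares branch $\mathcal F=P\Phi$, and $n_s\ge2q$ sensors. Let $\mathcal I$ consist of the $7(2q+1)$ inputs
$$u_{\lambda,S}(t)=\lambda+\sum_{k\in S}\frac1{t+k},\qquad\lambda\in\{0,\dots,2q\},\quad S\subsetneq\{1,2,3\}.$$

The network is linear in $x$. A step from $t$ to $t+h$ therefore multiplies the ratio of the predicted state to the true state by a factor independent of $x$. This factor is close to one for small $H$, and we denote its logarithm by $\ell_{\lambda,S}(t,h)$.

**Lemma 3.6.** For small $H$, there are coefficients $W_{\lambda,S}$, bounded by $C$ and independent of $(t,h)$, such that
$$\sum_{\lambda,S}W_{\lambda,S}\,\ell_{\lambda,S}(t,h)\ge cH^{2q}$$
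whenever $0<h\le H$ and $[t,t+h]\subset[0,T]$.

*Proof.* Fix $t$ and $h=H\theta$. For a function $g(w)$, define
$$\mathcal R[g]=\big((P-I)[g(\cdot-h)]\big)(h).$$

*Step 1: expansion of the local error.* The true solution is proportional to $e^{\lambda t}\prod_{k\in S}(t+k)$. Since $n_s\ge2q$, the polynomial $v_{t,h}$ is within $O(H^{2q})$ of $u(t+\cdot)$ on all of $[0,H]$. Put $\chi_k=1/(t+h+k)$. The factor above is then $1+\eta_{\lambda,S}+O(H^{2q+1})$, where
$$\eta_{\lambda,S}=\mathcal R\Big[e^{\lambda w}\prod_{k\in S}(1+\chi_kw)\Big]=O(H^q).$$
It follows that
$$\ell_{\lambda,S}=\eta_{\lambda,S}-\tfrac12\eta_{\lambda,S}^2+O(H^{2q+1}).\tag{11}$$

Put $R_j=\mathcal R[w^j]$. Expand $e^{\lambda w}$ to degree $2q$ and invert the Vandermonde matrix in $\lambda$. This gives constants $\omega_{j\lambda}$, depending only on $q$, such that
$$R_{j+p}=\sum_\lambda\omega_{j\lambda}\mathcal R[w^pe^{\lambda w}]+O(H^{2q+1}),\qquad0\le j\le2q,\quad p\in\{0,2\}.\tag{12}$$
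For $1\le j\le2q$, Lemma 3.2(a) gives
$$R_j=H^j\big(E_j(\theta)+O(H)\big),\qquad E_j(\theta)=\int_0^1\sum_{k<q}L_k(\theta)L_k(s)\,(s-\theta)^j\,ds.\tag{13}$$
Here $E_q=-L_q/k_q$, because $\Pi$ subtracts $L_q/k_q$ from a monic polynomial of degree $q$.

*Step 2: positivity away from the zeros of $L_q$.* Fix $\lambda$ and write $b_p=\mathcal R[w^pe^{\lambda w}]$. Let $\Sigma_1,\Sigma_2,\Sigma_3$ be the elementary symmetric functions of $\chi_1,\chi_2,\chi_3$. With $\bar k=\{1,2,3\}\setminus\{k\}$, we have
$$\eta_{\lambda,\{k\}}=b_0+b_1\chi_k,\qquad\eta_{\lambda,\bar k}=b_0+b_1(\Sigma_1-\chi_k)+b_2\Sigma_3/\chi_k.$$

The weights $(\alpha_1,\alpha_2,\alpha_3)=(1,-2,1)$ annihilate $1$ and $1/\chi_k$. They therefore also annihilate $\chi_k^2-\Sigma_1\chi_k=-\Sigma_2+\Sigma_3/\chi_k$. On the other hand, $\sum_k\alpha_k\chi_k^{-2}=2$.

The sum $\eta_{\lambda,\{k\}}+\eta_{\lambda,\bar k}$ is a combination of $1$ and $1/\chi_k$. Up to such a combination, the sum of the two squares equals
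$$2b_1^2(\chi_k^2-\Sigma_1\chi_k)+b_2^2\Sigma_3^2\chi_k^{-2}.$$
Hence (11) gives
$$-\sum_k\alpha_k\big(\ell_{\lambda,\{k\}}+\ell_{\lambda,\bar k}\big)=\Sigma_3^2\,\mathcal R[w^2e^{\lambda w}]^2+O(H^{2q+1}).$$

Let $I_1$ be the sum of the left-hand side over $\lambda$. We have $\Sigma_3\ge(T+3)^{-3}$. Apply Cauchy–Schwarz to (12) with $p=2$ and $j=q-2$, and then use (13). This yields
$$I_1\ge cR_q^2-CH^{2q+1}\ge H^{2q}\big(c_1L_q(\theta)^2-CH\big).\tag{14}$$

*Step 3: positivity at the zeros of $L_q$.* If $L_q(\theta)=0$, the Christoffel–Darboux formula gives
$$E_j(\theta)=\frac{k_{q-1}}{k_q}L_{q-1}(\theta)\int_0^1L_q(s)(s-\theta)^{j-1}\,ds.\tag{15}$$
For $q<j\le2q$, this integral is a polynomial in $\theta$ of degree exactly $j-q-1$. We can thus choose constants $A_j$, $q<j\le2q$, for which the corresponding combination of integrals is $L_{q-1}(\theta)$.

At the zeros of $L_q$, the polynomial $E=\sum_jA_jE_j$ then equals $(k_{q-1}/k_q)L_{q-1}^2$. This is positive, since consecutive orthogonal polynomials have no common zero.

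Define
$$I_2=\sum_{q<j\le2q}A_jH^{2q-j}\sum_\lambda\omega_{j\lambda}\,\ell_{\lambda,\varnothing}.$$
Lemma 3.2(c) gives $\eta_{\lambda,\varnothing}^2\le CH^{2q}(L_q(\theta)^2+H)$. By (11)–(13),
$$I_2\ge H^{2q}\big(E(\theta)-C_1L_q(\theta)^2-CH\big).\tag{16}$$

By compactness, $E+(\Gamma c_1-C_1)L_q^2$ is positive on $[0,1]$ for a large constant $\Gamma$. By (14) and (16), $\Gamma I_1+I_2$ is the required combination. ∎

**Theorem 3.7.** In the setting of this subsection, the following holds for small $H$. Every partition of $[0,T]$ satisfies
$$\max_{u\in\mathcal I}|\check x_M-x(T)|\ge c\min\{1,MH^{2q}\}\ge c'H^{2q-1}.\tag{17}$$
Every uniform partition, with step $H\theta$, satisfies
$$\max_{u\in\mathcal I}|\check x_M-x(T)|\ge cH^{q-1}\big(|L_q(\theta)|+H\big).\tag{18}$$

*Proof.* For each input, $\sum_n\ell_{\lambda,S}(t_n,h_n)=\log(\check x_M/x(T))$. Summing Lemma 3.6 over the steps shows that this logarithm has modulus at least $cMH^{2q}$ for some input. Now (17) follows from $x(T)\ge1$, from $|e^y-1|\ge\frac12\min\{1,|y|\}$, and from $M\ge T/H$.

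On a uniform partition, $\ell_{\lambda,\varnothing}$ is the same at every step. By (11) and (12),
$$\max_\lambda|\ell_{\lambda,\varnothing}|\ge c\big(|R_q|+|R_{q+1}|\big)-CH^{2q+1}.$$
By (15), $E_q$ and $E_{q+1}$ have no common zero. Thus (13) gives $H|R_q|+|R_{q+1}|\ge cH^{q+1}$. It also gives $|R_q|\ge cH^q|L_q(\theta)|-CH^{q+1}$. Together these bounds imply
$$\max_\lambda|\ell_{\lambda,\varnothing}|\ge cH^q\big(|L_q(\theta)|+H\big).$$
Summing over the steps proves (18). ∎

*Remark.* Tailoring the partition to a known system does not remove the barrier. Take the diagonal system $\dot x_i=g_i(u)x_i$, where the $g_i$ are smooth extensions of the members of $\mathcal I$. Drive it by $u(t)=t$ from the state $(1,\dots,1)$, and give all components the same regular trunk. Two sensors reproduce this input exactly, so the same proof gives (17) for this single trajectory.

We can now state the exact order of an optimally trained network.

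**Corollary 3.8.** Consider (10) with $q\ge2$ and $n_s\ge2q$, and let $\mu$ be uniform on a box. Let $\mathcal F=P\Phi$ be a global minimizer of (1). For all small $H$,
$$cH^{2q-1}\le\inf_{\text{partitions of }[0,T]}\ \max_{u\in\mathcal I}|\check x_M-x(T)|\le CH^{2q-1}.$$
Over uniform partitions, the infimum is at least $cH^q$.

*Proof.* We have $\Phi(x,v,h)=x\exp\int_0^hv$. Its $j$th Taylor coefficient in $h$ is $x$ times a polynomial of degree exactly $j$ in $v(0)$. These coefficients are independent in $L^2(\mu)$, so Lemma 3.1 applies. The claims follow from Theorems 3.5 and 3.7, with $m\ge2q$ and $\delta=0$. ∎

## 4. Worked Examples

For small trunks, balanced patterns are much shorter than the bound of Lemma 3.3. The examples below are closed-form calculations; we report no training experiments.

### 4.1. Two Trunk Functions

For $q=2$, alternate the two steps
$$h_\pm=H\Big(\frac12\pm\frac{\sqrt3}6\Big).$$
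The conditions in (5) with $i=0$ hold because the two-point Gauss rule is exact for cubics. The only other condition has $j=2$, and both nodes are zeros of $L_2$. The pattern is balanced and gives order three.

For instance, take the trunk $\{1,h\}$ and the equation $\dot x=\lambda x$, and put $y=\lambda H$. One step multiplies the state by
$$e^{y/2}\Big[1+\frac{y^2}{24}+\frac{y^4}{1920}+(2\theta-1)\Big(\frac y2+\frac{y^3}{80}\Big)+O(y^5)\Big].$$
Each row below advances the same network by time $H$ with two evaluations.

| Steps | Leading relative error | Value at $y=1/4$ |
|---|---|---|
| $H/2,\ H/2$ | $y^2/12$ | $5.2\times10^{-3}$ |
| $h_-,\ h_+$ | $-y^4/720$ | $-5.4\times10^{-6}$ |

### 4.2. Three Trunk Functions

For $q=3$, put $\theta_\pm=\frac12\pm\frac{\sqrt{15}}{10}$. Use the palindrome
$$\big(\theta_-,\tfrac12,\theta_-,\tfrac12,\theta_-,\tfrac12,\theta_-,\tfrac12,\theta_-\big),$$
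followed by the same palindrome with $\theta_+$ in place of $\theta_-$.

The three nodes are the zeros of $L_3$, and they occur in the Gauss proportions $5:8:5$. This gives all conditions with $i=0$ or $j=3$.

It remains to check $i=1$ with $j\in\{2,4\}$. These $L_j$ are symmetric about $1/2$, so $\sum_nL_j(\theta_n)$ vanishes on each palindrome separately. The step midpoints are symmetric within each palindrome, and hence
$$\sum_n(s_n+\theta_n/2)L_j(\theta_n)=0.$$
Gauss exactness also gives $\sum_n\theta_nL_j(\theta_n)=18\int_0^1\theta L_j=0$. The 18-step pattern is therefore balanced and gives order five.

### 4.3. Comparison with the Data-Driven Runge–Kutta Scheme

Lin et al. (2022) also propose an RK-2 update that averages the time derivatives of the network at the two ends of a step. Its purpose is to make very small steps usable.

Take an exact network for $\dot x=u$, with $u=t^2$ and three sensors. Their update is then the trapezoidal rule. On every partition, its error is
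$$\sum_n\frac{h_n^3}6\ge\frac{T^3}{6M^2}.$$
No partition can raise this update above second order in $M$. The plain recursion with the least-squares branch reaches third order with two trunk functions.

## 5. Discussion

The gain in order needs no retraining, no derivatives of the network and no knowledge of $f$. The mean step of a balanced pattern is $H/2$, by (5) with $(i,j)=(0,1)$. Its cost per unit time is thus that of a uniform partition at the mean training step.

The cancellation applies to the trunk error only. The branch error, which includes the effects of finite data and incomplete optimization, still enters as $M\delta$. Heinlein and Taraz (2026) find that this error dominates in the networks they study. Our results are most useful when a small trunk is paired with an accurate branch. In that regime, a balanced partition needs about half as many trunk functions as a uniform partition to reach a given order.

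Two questions remain open. The first is the shortest period of a balanced pattern, since the exponent in Lemma 3.3 comes from crude estimates. The second is whether a different training law for the steps would allow shorter patterns.

## 6. Conclusion

The time partition affects the order of a recursive DeepONet. For any trunk, a quadrature partition reduces the cumulative trunk error from $M\epsilon$ to $\epsilon+M\epsilon^2$. For regular trunks with $q$ functions, a periodic partition that is independent of the system attains order $2q-1$. This order is optimal among all partitions, while uniform partitions reach at most order $q$.

## References

Bondarenko, A., Radchenko, D., Viazovska, M., 2013. Optimal asymptotic bounds for spherical designs. *Annals of Mathematics* 178, 443–452.

Delfour, M., Hager, W., Trochu, F., 1981. Discontinuous Galerkin methods for ordinary differential equations. *Mathematics of Computation* 36, 455–473.

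Ditkowski, A., Gottlieb, S., 2017. Error inhibiting block one-step schemes for ordinary differential equations. arXiv:1701.08568.

Ditkowski, A., Gottlieb, S., Grant, Z.J., 2019. Explicit and implicit error inhibiting schemes with post-processing. arXiv:1910.02937.

George, J.D., Jung, S.Y., Mangan, N.M., 2021. Walking into the complex plane to "order" better time integrators. arXiv:2110.04402.

Heinlein, A., Taraz, J., 2026. The error of deep operator networks is the sum of its parts: Branch-trunk and mode error decompositions. arXiv:2602.21910.

Lanthaler, S., Mishra, S., Karniadakis, G.E., 2022. Error estimates for DeepONets: A deep learning framework in infinite dimensions. *Transactions of Mathematics and Its Applications* 6, tnac001.

Lin, G., Moya, C., Zhang, Z., 2022. Learning the dynamical response of nonlinear non-autonomous dynamical systems with deep operator learning neural networks. arXiv:2206.06536.

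Lu, L., Jin, P., Pang, G., Zhang, Z., Karniadakis, G.E., 2021. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nature Machine Intelligence* 3, 218–229.

Orendt, T., Richter-Gebert, J., Schmid, M., 2009. Geometry of numerical complex time integration. arXiv:0903.1585.

Qin, T., Chen, Z., Jakeman, J.D., Xiu, D., 2021. Data-driven learning of nonautonomous systems. *SIAM Journal on Scientific Computing* 43, A1607–A1624.

Tijdeman, R., 1980. The chairman assignment problem. *Discrete Mathematics* 32, 323–330.

Wu, F., Jing, C., Lee, K., 2026. F³NO: Frequency-decomposed finite-time flow-map neural operators with cross-scale conditioning. arXiv:2610.10998.
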